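# The Cost of Cuts in Quantified Orthologic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propositional orthologic has cut-free proofs of quadratic size, from which Guilloud, Gambhir and Kunčak compute interpolants. We determine how much of this proof theory survives in their quantified orthologic. We give provable existential formulas of size $O(n)$ that have proofs with $O(n)$ inferences and formula depth $O(n)$. Every tuple of witnesses for them, and every cut-free proof, contains a formula whose depth is at least a tower of $n$ exponentials. We then show that a tower always suffices: a sequent with a proof of size $m$ and formula depth $d$ has a cut-free proof whose size is at most a tower of $O(d^3)$ exponentials over $m$. Cut is therefore admissible with a primitive recursive bound, although the quantifiers are impredicative. Both bounds use a construction that replaces elements of an ortholattice by two or three copies.

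## 1 Introduction

Orthologic is the logic of ortholattices, in which the distributive law may fail. Its sequents contain at most two formulas. In the propositional case cut can be eliminated [18], and proof search takes quadratic time [10]. The interpolation algorithm of Guilloud, Gambhir and Kunčak [9] rests on these facts: it reads an interpolant off a cut-free proof.

The same paper introduces quantified orthologic (QOL), whose quantifiers denote meets and joins over all propositions. Its calculus includes Cut, and the paper does not say whether that rule can be removed. Laurent had earlier proposed second-order orthologic as a subject for study [13]. To our knowledge, no cut elimination theorem for QOL, and no bound on its cost, has been published.

The nearest logics point in different directions. For quantified Boolean formulas, cut-free proofs of elementary size always exist, because the witnesses $0$ and $1$ suffice. For second-order predicate logic, cut elimination is equivalent to the 1-consistency of second-order arithmetic [21, Theorem 2.2]. We show that QOL lies between them, at the level of classical first-order logic.

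**Contributions.** Let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$.

1. We prove a lower bound. There are formulas with proofs of depth $O(n)$ and size $2^{O(n)}$ whose cut-free proofs have size at least $\exp_n(0)$ (Theorem 1). Any method that extracts information from QOL proofs by first making them cut-free is thus non-elementary.
2. We prove the same lower bound for witnesses of existential formulas. It holds even if a witness need only be correct in all complete ortholattices.
3. We prove that Cut is admissible, with the bound $\exp_{O(d^3)}(m)$ for proofs of size $m$ and depth $d$ (Theorem 2). The worst-case height of the tower is therefore between $\Omega(d)$ and $O(d^3)$.

**Preliminaries.** Formulas are built from literals $x,\neg x$ by $\land,\lor,\bigwedge x,\bigvee x$, up to renaming of bound variables. Negation of compound formulas is defined by the De Morgan laws. We set $\bot=\bigvee x.(x\land\neg x)$ and $\top=\neg\bot$.

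A *sequent* is an unordered pair $(\alpha,\beta)$ of possibly equal formulas, meaning $\neg\alpha\le\beta$. We write $\alpha\vdash\beta$ for $(\neg\alpha,\beta)$, and call a formula $\alpha$ *provable* if $(\alpha,\alpha)$ is. The rules are

$$
\frac{}{(\alpha,\neg\alpha)}\,\text{Hyp}\qquad
\frac{(\alpha,\alpha)}{(\alpha,\beta)}\,\text{Weaken}\qquad
\frac{(\gamma,\alpha)\quad(\neg\alpha,\delta)}{(\gamma,\delta)}\,\text{Cut}
$$

$$
\frac{(\gamma,\alpha)\quad(\gamma,\beta)}{(\gamma,\alpha\land\beta)}\qquad
\frac{(\gamma,\alpha_i)}{(\gamma,\alpha_1\lor\alpha_2)}\qquad
\frac{(\gamma,\psi[x:=y])}{(\gamma,\bigwedge x.\psi)}\qquad
\frac{(\gamma,\psi[x:=t])}{(\gamma,\bigvee x.\psi)}
$$

where $y$ is not free in the conclusion and the *witness* $t$ is any formula.

This is the one-sided form of the calculus of [9]: read $\phi^R$ as $\phi$, $\phi^L$ as $\neg\phi$, and a one-element sequent as $(\alpha,\alpha)$. The translations in both directions have polynomial overhead and preserve cut-freeness. From [9] we use only soundness for complete ortholattices.

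Proofs are trees, and *size* counts symbols. The *depth* of a formula is the height of its syntax tree, with literals at depth $0$. The depth of a proof is the largest depth of a formula in it. A bound is *elementary* if it is at most $\exp_k$ for an absolute constant $k$.

## 2 Covers of Ortholattices

A *cover* of an ortholattice $A$ is an ortholattice $B$ with a surjective homomorphism $h:B\to A$. It is *finite* if every fibre $h^{-1}(a)$ is finite. It is *complete* if $A$ and $B$ are complete and $h$ preserves all joins. A complete cover commutes with the evaluation of formulas, by induction, using surjectivity for the quantifiers.

**Definition 1 (Doubling).** Let $C\subseteq A$ be convex and closed under negation, with $0\notin C$. Put $A[C]=(A\setminus C)\cup(C\times\{0,1\})$, with the natural map $h$ to $A$. Call the second coordinate the *tag*. Set $b\le b'$ if $h(b)\le h(b')$ and, when both have tags, the tag of $b$ is at most that of $b'$.

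By Day's doubling theorem [4], $A[C]$ is a lattice and $h$ is a lattice homomorphism. Extend negation by $\neg(a,i)=(\neg a,1-i)$. The fibre over $0$ is a singleton, so $b\land\neg b=0$. Hence $A[C]$ is a finite cover.

**Definition 2 (Tripling).** Let $U=(U_i)_{i\in I}$ be a family of nonempty upward closed subsets of $A$. Then $A\langle U\rangle$ consists of the pairs $(a,f)$ with $f:I\to\{0,\frac12,1\}$ such that

$$f(i)=\tfrac12\quad\text{only if}\quad a\notin U_i\ \text{ and }\ \neg a\notin U_i .$$

The order is componentwise, and $\neg(a,f)=(\neg a,1-f)$. We call $f(i)$ the *tag at* $i$.

**Lemma 1.** $A\langle U\rangle$ is a cover of $A$, complete if $A$ is. A join is computed componentwise, after which a tag $\frac12$ at $i$ is raised to $1$ if the first coordinate is in $U_i$. Meets are dual.

*Proof.* Let $(a,f)$ be the componentwise join of pairs $(a_k,f_k)$. If $f(i)=\frac12$, some $\neg a_k$ is outside $U_i$, so $\neg a$ is outside $U_i$. Hence raising produces an allowed pair. Every upper bound has first coordinate at least $a$, so it has tag $1$ wherever we raised. Finally $b\lor\neg b$ has first coordinate $1\in U_i$ and all tags at least $\frac12$, so it is the top element. ∎

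Tripling lets a fixed term test membership in arbitrary upward closed sets.

**Lemma 2.** Let $A$ be complete, and let $V_{i,j}$ ($i\in I$, $1\le j\le r$) be nonempty upward closed subsets of $A$. There are

- a complete cover $h:B\to A$,
- elements $e,p,b_1,\dots,b_r\in B$ with $h(e)=1$ and $h(p)=h(b_j)=0$, and
- an injection $Y\mapsto[Y]$ from subsets of $I$ into $B$ that preserves binary meets and $0$,

such that for all $x\in B$,

$$p\land((x\land e)\lor b_j)=[\{i: h(x)\in V_{i,j}\}].$$

*Proof.* Let $A'=A\times\mathcal P(\{0,\dots,r\})$. Let $U_i$ contain $(a,X)$ when, for some $j\ge1$, we have $\{0,j\}\subseteq X$ and $a\in V_{i,j}$. Take $B=A'\langle U\rangle$ with its projection $h$ to $A$, and set

$$e=((1,\emptyset),0),\qquad [Y]=((0,\emptyset),\chi_Y),\qquad p=[I],\qquad b_j=((0,\{0,j\}),f_j).$$

Here $f_j(i)=1$ if $0\in V_{i,j}$, and $f_j(i)=\frac12$ otherwise. This is allowed, since the complement of $\{0,j\}$ omits $0$.

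Now $x\land e=((h(x),\emptyset),0)$. Its join with $b_j$ has tag $1$ at $i$ if $h(x)\in V_{i,j}$, and tag $\frac12$ otherwise. Meeting with $p$ lowers each $\frac12$ to $0$. ∎

## 3 No Elementary Cut Elimination for Quantified Orthologic

With $u$ fresh, write

$$\Box\alpha=\bigwedge u.\,\neg u\lor(\alpha\land u),\qquad \alpha\to\beta=\bigwedge u.\,\neg(\alpha\land u)\lor(\beta\land u).$$

Up to equivalence, $\Box$ is the dual of the operator $\lceil\cdot\rceil$ that refutes quantifier elimination in [9].

**Theorem 1.** For every $n\ge1$ there is a formula $\Phi_n=\bigvee z_1\cdots\bigvee z_n.\,\Box O_n$ of size $O(n)$ such that:

1. $\Phi_n$ has a proof with $O(n)$ inferences, depth $O(n)$ and size $2^{O(n)}$.
2. If $O_n[\bar z:=\bar t]$ has value $1$ under every assignment in every complete ortholattice, then $t_n$ has depth at least $\exp_n(0)$.
3. Every cut-free proof of $\Phi_n$ contains a formula of depth at least $\exp_n(0)$.

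### 3.1 The Formulas

The free variables are $o,a_0,\dots,a_3,e,p,b_1,\dots,b_6,e',p',b'$. With indices modulo $4$, let

$$s_r(x)=(x\lor a_{r+2})\land a_{r+1},\qquad s(x)=s_3(s_2(s_1(s_0(x)))).$$

Let $Q(x_1,x_2,x_3)$ be the conjunction of the six formulas $p\land((x_j\land e)\lor b_j)$, where $x_{j+3}$ stands for $\neg x_j$. Define

$$
\begin{aligned}
R(x,y,z)&=p'\land((Q(x,y,z)\land e')\lor b'),\\
H&=\Big(\bigwedge x.\,R(x,o,s(x))\Big)\land\bigwedge x,y,z,v.\,\big(R(x,y,z)\land R(z,y,v)\to R(x,s(y),v)\big).
\end{aligned}
$$

Think of $o$ as zero, $s$ as successor, and $R(x,y,z)$ as $z=x+2^y$. With $z_0$ standing for $o$, put

$$Z_0=\top,\qquad Z_{i+1}=Z_i\land R(o,z_i,z_{i+1}),\qquad O_n=H\to Z_n.$$

Writing $T(q)=\Box(H\to q)$, we have $\Phi_n=\bigvee\bar z.\,T(Z_n)$.

### 3.2 A Short Proof

**Lemma 3.** $T(\top)$ is provable, and so are

$$
\begin{aligned}
T(q)&\vdash T(q\land R(x,o,s(x))), &&\text{(T1)}\\
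T((q\land R(x,y,z))\land R(z,y,v))&\vdash T(q\land R(x,s(y),v)). &&\text{(T2)}
\end{aligned}
$$

*Proof.* The first claim follows from $H\land u\vdash\top\land u$ and the fact that $\Box$ preserves provability.

To prove $T(\alpha)\vdash T(\beta)$, put $\eta=H\land u\land\neg(\beta\land u)$ with $u$ fresh. It suffices to prove $\alpha\land\eta\vdash\bot$. Indeed, instantiating with $\eta$ then gives

$$H\to\alpha\ \vdash\ \neg(H\land\eta)\lor(\alpha\land\eta)\ \vdash\ \neg\eta .$$

The formula $\neg\eta$ is equivalent to the body of $H\to\beta$, and $\Box$ is monotone.

For (T1), $\alpha\land\eta$ entails both $\beta\land u$ and its negation. For (T2), let $\gamma=\alpha\land\eta$. Since $\gamma\vdash H$, instantiating the implication in $H$ with $\gamma$ gives

$$\gamma\vdash\neg\big(R(x,y,z)\land R(z,y,v)\land\gamma\big)\lor\big(R(x,s(y),v)\land\gamma\big).$$

The first disjunct is equivalent to $\neg\gamma$. The second entails $\beta\land u$ and its negation. Thus $\gamma\vdash\neg\gamma$, and $\gamma\vdash\bot$. ∎

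We now adapt Orevkov's first-order argument [15]. Orthologic cannot reason by contradiction in the presence of other hypotheses, so we store those hypotheses in a variable. For $N(c)=c\land\bigwedge\bar v.\neg(c\land F)$, with $c$ not free in $F$, we have:

- **(Elim)** $N(\gamma)\land F[\bar v:=\bar t]\vdash\bot$.
- **(Intro)** If $\gamma\land F\vdash\bot$ and $\bar v$ is not free in $\gamma$, then $\gamma\vdash N(\gamma)$.

For (Elim), the left side entails $\gamma\land F[\bar v:=\bar t]$ and its negation. For (Intro), $\bigwedge\bar v.\neg(\gamma\land F)$ is provable outright.

Define $J_0(y;c)=\top$ and the following formulas of the shape $N(c)$:

$$
\begin{aligned}
C_k(x,y,q;c)&=c\land\bigwedge z,c'.\,\neg\big(c\land J_k(z;c')\land T(q\land R(x,y,z))\big),\\
J_{k+1}(y;c)&=c\land\bigwedge x,q,c',c''.\,\neg\big(c\land J_k(x;c')\land T(q)\land C_k(x,y,q;c'')\big).
\end{aligned}
$$

**Lemma 4.** For every $k$, (a) $J_k(y;c)\vdash J_k(s(y);J_k(y;c))$, and (b) $J_k(o;\top)$ is provable.

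*Proof.* Both are trivial for $k=0$. For (a) at $k+1$, let $q_1=q\land R(x,y,z)$ and

$$
\begin{aligned}
\gamma_0&=J_{k+1}(y;c)\land J_k(x;c')\land T(q)\land C_k(x,s(y),q;c''),\\
\gamma_1&=\gamma_0\land J_k(z;c_1)\land T(q_1),\\
\gamma_2&=\gamma_1\land J_k(v;c_2)\land T(q_1\land R(z,y,v)).
\end{aligned}
$$

By (T2) and (Elim) for $C_k$, we have $\gamma_2\vdash\bot$. So (Intro) gives $\gamma_1\vdash C_k(z,y,q_1;\gamma_1)$, and (Elim) for $J_{k+1}$ gives $\gamma_1\vdash\bot$. In the same way $\gamma_0\vdash C_k(x,y,q;\gamma_0)$, and hence $\gamma_0\vdash\bot$. One more (Intro) gives (a).

For (b) at $k+1$, consider $J_k(x;c')\land T(q)\land C_k(x,o,q;c'')$. By (a) and (T1), it entails $J_k(s(x);J_k(x;c'))$ and $T(q\land R(x,o,s(x)))$. By (Elim) it entails $\bot$. Apply (Intro) with $\gamma=\top$. ∎

*Proof of Theorem 1(1).* Let $\Gamma_i=\neg\Phi_n\land J_{n-i}(z_i;c_i)\land T(Z_i)$. Since $T(Z_n)\vdash\Phi_n$, we have $\Gamma_n\vdash\bot$.

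If $\Gamma_{i+1}\vdash\bot$, then (Intro) gives $\neg\Phi_n\vdash C_{n-i-1}(o,z_i,Z_i;\neg\Phi_n)$. Lemma 4(b) and (Elim) for $J_{n-i}$ then give $\Gamma_i\vdash\bot$. Thus $\Gamma_0\vdash\bot$. With $c_0:=\top$, the last two conjuncts of $\Gamma_0$ are provable, so $\Phi_n$ is provable.

The proof of $T(Z_n)\vdash\Phi_n$ has $O(n)$ inferences. Each of the other $O(n)$ steps, including each use of Lemma 4, has a bounded number. All formulas have depth $O(n)$, and hence size $2^{O(n)}$. ∎

### 3.3 Every Witness Is Deep

For $X\subseteq\mathbb Z$ let $X^\perp=\{i:|i-j|\ge2\text{ for all }j\in X\}$. The sets with $X=X^{\perp\perp}$ form a complete ortholattice $K$, as for any symmetric irreflexive relation [7]. Negation is $\perp$, meets are intersections, and joins are $(\bigcup X_k)^{\perp\perp}$.

Singletons and residue classes modulo $4$ belong to $K$. Interpret $a_r$ as $4\mathbb Z+r$. For $i\equiv r \pmod 4$ we have $(\{i\}\cup a_{r+2})^\perp=a_r\setminus\{i\}$, and so $s_r(\{i\})=\{i+1\}$. Thus $s(\{4j\})=\{4j+4\}$.

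**Lemma 5.** Suppose that two assignments in $K$ give each variable sets that agree on the positive integers. Then the two values of a formula of depth $\delta$ agree on all integers greater than $2\delta+1$.

*Proof.* If two sets agree above $r$, their images under $\perp$ agree above $r+1$. Unions and intersections preserve agreement. Now use induction on the formula, giving a quantified variable the same value in both assignments. ∎

*Proof of Theorem 1(2).* Fix $\ell\in\{0,-4\}$ and interpret $o$ in $K$ as $\{\ell\}$. The elements $\underline j=s^j(o)=\{\ell+4j\}$ are pairwise distinct. Let

$$\rho=\{(x,\ \underline j,\ s^{2^j}(x)):x\in K,\ j\ge0\}.$$

Apply Lemma 2 to $K$ with $I=\rho$ and $r=6$. For $i=(k_1,k_2,k_3)$, let the six upward closed sets be generated by $k_1,k_2,k_3,\neg k_1,\neg k_2,\neg k_3$ respectively. In the resulting cover $h:B\to K$, we have $Q(\bar x)\neq0$ exactly when $h(\bar x)\in\rho$.

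Apply Lemma 2 again, to $B$, with $|I|=r=1$ and the set $B\setminus\{0\}$. This supplies $e',p',b'$. We obtain a complete cover $g:M\to K$ and an element $w\ne0$ of $M$ such that, after lifting the earlier parameters to $M$,

$$R(\bar x)=w\ \text{ if }g(\bar x)\in\rho,\qquad R(\bar x)=0\ \text{ otherwise.}$$

Assign $0$ to all remaining variables.

An implication $\alpha\to\beta$ has value $1$ whenever $\alpha\le\beta$. So the definition of $\rho$ gives $H=w$ in $M$. Suppose $O_n[\bar z:=\bar t]=1$. Taking $u=1$ gives $\neg w\lor Z_n[\bar z:=\bar t]=1$, so $Z_n[\bar z:=\bar t]\ne0$. All $n$ triples therefore project into $\rho$. By induction on $i$, the value of $t_i$ projects to $\underline{\exp_i(0)}$.

Put $N=\exp_n(0)$. Since $g$ commutes with evaluation, $t_n$ has value $\{\ell+4N\}$ in $K$ under the projected assignment. The projected assignments for $\ell=0$ and $\ell=-4$ differ only at $o$, where they agree on the positive integers. The two values of $t_n$ differ at $4N$. By Lemma 5, the depth $\delta$ of $t_n$ satisfies $2\delta+1\ge4N$, so $\delta\ge N$. ∎

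### 3.4 Cut-Free Proofs Contain Witnesses

**Lemma 6.** Let $\Phi=\bigvee z_1\cdots\bigvee z_n.\,\Box O$. Every cut-free proof of $\Phi$ contains a formula $\Box O[\bar z:=\bar t]$ such that $O[\bar z:=\bar t]$ is provable.

*Proof.* Suppose not. Call a formula of the proof *outer* if it arises from $\Phi$ by instantiating an initial segment of the $n$ quantifiers. If $\Box P$ is outer, then $P$ is unprovable. For such $P$, and a variable $u$ not free in $P$, call

$$\neg u\lor(P\land u),\qquad\neg u,\qquad P\land u,\qquad u$$

the *inner* formulas with label $(P,u)$.

We follow a branch upward from $(\Phi,\Phi)$ and maintain two conditions. Each member of the sequent is outer, or inner with a chosen label. If both are inner with the same variable $u$, then their labels agree, and either both or neither of them is $u$.

Weaken and the rules for $\bigvee$ and $\lor$ preserve these conditions. So does the rule for $\bigwedge$, since its variable is fresh.

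It remains to consider an inference with conclusion $(\delta,P\land u)$ and premises $(\delta,P)$ and $(\delta,u)$. If $\delta$ were inner with variable $u$, it would be one of the first three formulas displayed. Substituting $\top$ for $u$ in $(\delta,P)$ would then make $P$ provable. So $\delta$ is not of this kind, and we continue to $(\delta,u)$.

Among outer and inner formulas, the only pairs of mutual negations are $u,\neg u$, which the conditions exclude. The branch thus never reaches Hyp, a contradiction. ∎

Part 3 of Theorem 1 follows from Lemma 6, soundness and part 2.

## 4 Cut Elimination for Quantified Orthologic

**Theorem 2.** There is a constant $c$ such that every sequent with a proof of size $m$ and depth at most $d$, where $d\ge1$, has a cut-free proof of size at most $\exp_{cd^3}(m)$.

The proof has two parts. Once a branch of a proof reaches a witness, its remaining cuts can be hidden in that witness. Before then, the branch only decomposes the end-sequent, and we find these steps using finite covers.

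### 4.1 Hiding Cuts in Witnesses

The constructions in this subsection have elementary cost. Note that $(\top,\beta)$ has a cut-free proof for every $\beta$.

**Lemma 7.** If $\alpha$ is provable, then the formula $\alpha\lor\bot$ and the sequent $(\bot,\alpha)$ have cut-free proofs.

*Proof.* Write $\alpha\rightsquigarrow\beta$ if there is a chain $\alpha\vdash\gamma_1,\ \gamma_1\vdash\gamma_2,\ \dots,\ \gamma_k\vdash\beta$ of sequents with cut-free proofs. Chains can be concatenated and reversed by negation. We can also conjoin or disjoin a fixed formula to every link, or prefix every link with $\bigwedge y$.

Suppose $\eta=\beta\lor\bot$ and $\beta\vdash\alpha$ have cut-free proofs. Then so do $(\eta,\alpha\lor\bot)$, by Weaken, and $(\neg\eta,\alpha\lor\bot)$. Using $\eta$ as the witness for $\bot$, we obtain $(\bot,\alpha\lor\bot)$, and hence a cut-free proof of $\alpha\lor\bot$.

If $\neg\alpha\rightsquigarrow\alpha$, then $\neg\alpha\lor\alpha\rightsquigarrow\alpha\lor\alpha\vdash\alpha$. Repeating the previous step along this chain shows:

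$$\text{if }\neg\alpha\rightsquigarrow\alpha,\text{ then }\alpha\lor\bot\text{ has a cut-free proof.}\tag{$*$}$$

We show by induction on proofs that a provable $(\gamma,\alpha)$ satisfies $\neg\gamma\rightsquigarrow\alpha$. Hyp is one link, and Cut is concatenation. The rules for $\lor$ and $\bigvee$ append a link. For $\land$ and $\bigwedge$, use

$$\neg\gamma\vdash\neg\gamma\land\neg\gamma\rightsquigarrow\alpha\land\neg\gamma\rightsquigarrow\alpha\land\beta,\qquad \neg\gamma\vdash\bigwedge y.\neg\gamma\rightsquigarrow\bigwedge y.\psi[x:=y].$$

For Weaken with premise $(\alpha,\alpha)$, statement $(*)$ gives the chain $\neg\beta\vdash\alpha\lor\bot\vdash\alpha$.

The first assertion now follows from $(*)$. For the second, use $\alpha\lor\bot$ as the witness for $\bot$. Each inference at most raises the total size to a constant power, so the cost is elementary. ∎

A *local proof* uses neither Cut nor Weaken. It may have additional *closed leaves* $(\alpha,\beta)$, each carrying an ordinary proof of the formula $\alpha$.

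**Lemma 8.** Every provable sequent has a local proof in which Hyp is used only for literals.

*Proof.* Turn the conclusions of Weaken into closed leaves. We remove a cut between local proofs of $(\gamma,\alpha)$ and $(\neg\alpha,\delta)$ by induction on the sum of their heights.

- If one proof is Hyp, keep the other.
- If $(\gamma,\alpha)$ is a closed leaf, then $\gamma$ or $\alpha$ is provable. In the latter case $\delta$ is provable. Either way $(\gamma,\delta)$ is a closed leaf. The other premise is symmetric.
- If one last inference acts on $\gamma$ or $\delta$, move the cut above it.
- Otherwise, cut the matching premises. For quantifiers, first substitute the witness for the fresh variable. Substitution does not change heights.

The resulting height is at most the sum of the two heights. For an input of size $m$, there are thus at most $m$ cuts, each with recursion depth at most $m$. Each level at most raises the size to a constant power, so the cost is elementary. Finally, expand compound instances of Hyp. ∎

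The two *wrappers* of a formula $\eta$ are $(\eta\lor\bot)\land\top$ and $(\eta\land\top)\lor\bot$. A *padding* of $\theta$ encloses every subformula occurrence of $\theta$ in one or more wrappers. It is provably equivalent to $\theta$ and has the same free variables. If $\theta'$ pads $\theta$ and $t'$ pads $t$, then $\neg\theta'$ pads $\neg\theta$, and $\theta'[x:=t']$ pads $\theta[x:=t]$.

**Lemma 9.** If $(\theta,\beta)$ is provable and $\theta'$ pads $\theta$, then $(\theta',\beta)$ has a cut-free proof.

*Proof.* Let $\eta'$ be a wrapper of $\eta$. A cut-free proof of $(\eta,\beta)$ extends to one of $(\eta',\beta)$. By Lemma 7, $(\eta',\beta)$ also has a cut-free proof whenever $\eta$ or $\beta$ is provable.

Use induction on a local proof of $(\theta,\beta)$. Closed leaves are handled by the second observation, applied to the outermost wrapper. An inference on $\beta$ is copied. For Hyp or an inference on $\theta$, remove the outer wrappers by the first observation and copy the inference, replacing its witness, if any, by a padding. ∎

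### 4.2 The Algebras of a Proof

Fix a proof $\pi$ of size $m$ and depth at most $d$, with end-sequent $S$. Let $\mathcal F$ consist of the subformulas of formulas in $\pi$ and their negations. Subformulas are taken literally, without instantiation, and up to injective renaming of variables.

Add to the signature of ortholattices one function symbol for each $\bigvee x.\psi\in\mathcal F$. Its arguments are the free variables in order of first occurrence. Each $\phi\in\mathcal F$ then becomes a term $\phi^\circ$, with $(\bigwedge x.\psi)^\circ=\neg(\bigvee x.\neg\psi)^\circ$.

Let $E$ consist of the equality axioms, the ortholattice axioms, and the universal closures of the following.

- **(E1)** $\psi^\circ\le(\bigvee x.\psi)^\circ$, for $\bigvee x.\psi\in\mathcal F$.
- **(E2)** $\neg\alpha^\circ\le\beta^\circ$, for each sequent $(\alpha,\beta)$ of $\pi$.
- **(E3)** $(\chi[x:=t])^\circ=\chi^\circ[x:=t^\circ]$, whenever a quantifier inference of $\pi$ uses the instance $\psi[x:=t]$ and $\chi$ is a subformula of $\psi$ or $\neg\psi$. If $x$ is not free in $\psi$, take $t$ to be a variable.

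This is a Horn theory of size polynomial in $m$. We call its models *algebras*. By soundness, the two-element ortholattice with its usual quantifiers is an algebra.

A *derivation* of an equation is a list of instances of axioms of $E$ from which it follows propositionally. Its size includes that of the equation. Every term $t$ unfolds to a formula $t^\flat$, by replacing function symbols with the formulas they name. A derivation of $t\le t'$ unfolds, at elementary cost, to a proof of $t^\flat\vdash t'^\flat$. This uses substitution into $\pi$ and replacement of provably equivalent subformulas.

In an algebra, the *components* of $\phi_1\lor\phi_2$ or $\phi_1\land\phi_2$ are the values of $\phi_1^\circ$ and $\phi_2^\circ$. Those of $\bigvee x.\psi$ or $\bigwedge x.\psi$ are the values of $\psi^\circ$ as $x$ varies. We call $\lor,\bigvee$ *disjunctive* and $\land,\bigwedge$ *conjunctive*.

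**Lemma 10.** A finite cover $h:B\to A$ of an algebra can be made into an algebra so that $h$ is a homomorphism. The value of a disjunctive formula is then the least element of its fibre above all its components. The dual holds for conjunctive formulas.

*Proof.* Define the new operations by induction on depth. Let $a$ be the value of $(\bigvee x.\psi)^\circ$ at the projected arguments. By (E1) in $A$, each component $b$ satisfies $h(b)\le a$. Joining $b$ with the top of the fibre over $a$ stays in that fibre, so the top is above $b$. The upper bounds of the components in this finite fibre are closed under meets. Take the least one. This gives (E1).

We prove (E3) by induction on $\chi$. In the case of $\bigvee$, the two sides lie in one fibre, by (E3) in $A$. Each is the least upper bound in that fibre of the same components. The case of $\bigwedge$ is dual, and the others are immediate.

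We prove (E2) by induction on $\pi$. The propositional rules follow from the ortholattice laws, and the rule for $\bigvee$ from (E1) and (E3). Consider a $\bigwedge$-inference with conclusion $(\gamma,\bigwedge x.\psi)$, and let $b$ be the value of $(\bigvee x.\neg\psi)^\circ$. By the premise and (E3), $\gamma^\circ$ is above all components of $b$. By (E2) in $A$, the element $b\land\gamma^\circ$ lies in the fibre of $b$. Minimality gives $b\le\gamma^\circ$. ∎

### 4.3 Outlines of Cut-Free Proofs

Give the bound variables of $S$ distinct new names. A *closure* is a subformula occurrence of $S$ together with a term for each variable bound above it. A variable bound by $\bigwedge$ must receive a variable. We identify a closure with the corresponding instance of its translated subformula. Its *height* is the depth of that subformula.

A closure of a literal is *soft* if its variable is bound by $\bigvee$, and *rigid* otherwise. A pair of closures $(\alpha,\beta)$ is *derivable* if $E\vdash\neg\alpha\le\beta$.

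An *outline* is a tree of pairs of closures, built with Weaken and the four logical rules, with terms as witnesses. Each leaf is either a pair of opposite rigid literals or a derivable pair with a soft member.

For a disjunctive closure $\phi$, let $U_\phi(a)$ be the positive first-order formula

$$\text{“}\neg a\le\phi'\text{ for some component }\phi'\text{ of }\phi\text{”}.$$

For rigid $\phi$, let $U_\phi(a)$ be false. The next lemma is a form of Whitman's condition, proved by Day's method [3].

**Lemma 11.** Let $\alpha,\beta$ be disjunctive or rigid closures, not both rigid. If $(\alpha,\beta)$ is derivable, then $E$ proves

$$\alpha=1\quad\text{or}\quad\beta=1\quad\text{or}\quad U_\alpha(\beta)\quad\text{or}\quad U_\beta(\alpha).$$

*Proof.* Suppose all four fail under an assignment in an algebra $A$. Let $C=[\neg\alpha,\beta]\cup[\neg\beta,\alpha]$. A comparison between elements of the two intervals would give $\neg\alpha\le\alpha$ or $\neg\beta\le\beta$, and so $\alpha=1$ or $\beta=1$. Hence there is none, and $C$ is convex. It is also closed under negation and omits $0$. By Lemma 10, $A[C]$ is an algebra.

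A component of $\beta$ is not in the first interval, since $U_\beta(\alpha)$ fails. It is not in the second, since it is comparable with $\beta$. So if $\beta$ is disjunctive, its value in $A[C]$ has tag $0$ under every lift of the assignment. The same holds for $\alpha$. If one of the two is rigid, lift its variable so that it too has tag $0$.

Then $\neg\alpha$ has tag $1$ and $\beta$ has tag $0$. Thus $\neg\alpha\not\le\beta$ in $A[C]$, contradicting derivability. ∎

The alternatives $\alpha=1$ and $\beta=1$ lead to Weaken, whose premise duplicates a formula. To make progress there, fix a disjunctive closure $\phi$ and write $U=U_\phi$. Define positive first-order formulas $W_\gamma$ by recursion:

| $\gamma$ | $W_\gamma$ |
|---|---|
| soft | true |
| rigid | $U(\gamma)$ |
| conjunctive | $U(\gamma)$, or $W_{\gamma'}$ for every component $\gamma'$ |
| disjunctive | $U(\gamma)$, or $W_{\gamma'}$ for some component $\gamma'$ |

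The quantifiers of $\gamma$ become first-order quantifiers here.

**Lemma 12.** If $E\vdash\phi=1$, then $E$ proves "$W_{\phi'}$ for some component $\phi'$ of $\phi$".

*Proof.* Fix an algebra $A$ and an assignment. Then $U$ defines a nonempty upward closed set, and $B=A\langle U\rangle$ is an algebra by Lemma 10.

Call $(a,\tau)\in B$ *cautious* if $\tau=1$ implies $a\in U$, and $\tau=0$ implies $\neg a\in U$. Every $a$ has a cautious lift: use tag $\frac12$ if it is allowed, and otherwise one of the other tags qualifies.

*Claim.* Evaluate a subformula $\gamma$ of $S$ in $B$, giving cautious values to all variables not bound by $\bigvee$ in $S$. If the value has tag $1$, then $W_\gamma$ holds at the projected values.

We argue by induction on $\gamma$. The soft case is trivial, and the rigid case is the definition of cautious. If $\gamma$ is conjunctive, all its components have tag $1$. Apply the induction hypothesis, using for $\bigwedge$ a cautious lift of each element of $A$.

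Let $\gamma$ be disjunctive with value $(a,1)$. If $a\in U$, we are done. Otherwise it suffices to find a component with tag $1$, so suppose there is none.

- If $\neg a\notin U$, then $(a,\frac12)$ is an upper bound of the components.
- If $\neg a\in U$, then the negation of every component projects into $U$. No component has tag $\frac12$, so $(a,0)$ is an upper bound.

Both contradict minimality in the fibre. This proves the claim.

Now lift the given assignment cautiously. Since $B$ is an algebra, $\phi$ has value $(1,1)$. By the definition of $U$, the negation of every component of $\phi$ projects into $U$, so none has tag $\frac12$. They cannot all have tag $0$, since $(1,0)$ would then be an upper bound. Apply the claim to one with tag $1$. ∎

A *certificate* for a positive formula is defined recursively:

- for an equation, a derivation;
- for a conjunction, certificates for both parts;
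- for a disjunction, a certificate for one part;
- for $\exists$, a term and a certificate for that instance;
- for $\forall$, a certificate for the instance at a fresh variable.

Every positive consequence of $E$ has a certificate, as one sees by evaluating it in the free algebra on infinitely many variables.

**Lemma 13.** Every derivable pair of closures has an outline.

*Proof.* Use lexicographic induction on the larger and then the smaller of the two heights.

A pair with a soft member is a leaf. If a member is conjunctive, apply its rule. The premises are derivable, by (E1) in the case of $\bigwedge$. If both members are rigid, the two-element algebra shows that they are opposite literals.

Otherwise take a certificate for Lemma 11. It may give a derivable premise for a disjunctive rule, and then the induction hypothesis applies. If not, it gives a derivation of $\phi=1$ for one member $\phi$. By the two-element algebra, $\phi$ is not rigid.

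Use Weaken to pass to $(\phi,\phi)$, and take a certificate for Lemma 12. It selects a component $\phi'$, and we pass to $(\phi',\phi)$. We keep following the certificate. At a pair $(\gamma,\phi)$ there are three cases.

- If $\gamma$ is soft, the pair is a leaf. It is derivable because $\phi=1$ is.
- If the certificate proves $U(\gamma)$, apply the rule for $\phi$. This gives a derivable pair whose heights are both smaller than that of $\phi$, and the induction hypothesis applies.
- Otherwise apply the rule for $\gamma$ as the certificate directs. ∎

### 4.4 The Size of an Outline

We use the quantitative form of Gentzen's theorem. A first-order LK-proof with $s$ symbols, whose cut formulas have logical depth at most $r\ge1$, can be turned into a cut-free proof with $\exp_{O(r)}(s)$ symbols. See [2, Theorem 2.4.2] and [17, Section 5], and [12] for the size of terms. Logical depth ignores terms.

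**Lemma 14.** If the hypothesis of Lemma 11 or 12 has a derivation of size $k\ge m$, then its conclusion $\Psi$ has a certificate of size $\exp_{O(d)}(k)$.

*Proof.* We write the proof of the lemma as an LK-proof of $E\Rightarrow\Psi$, of size elementary in $k$, with cut formulas of depth $O(d)$.

*Defining the cover.* In both lemmas an element of the cover is an element of $A$ with one of at most three tags. In $A[C]$, give elements outside $C$ a dummy tag. For fixed tags, membership in the cover, its order, and its ortholattice operations are defined by formulas of bounded depth.

For $\phi\in\mathcal F$, let $G_{\phi,\bar\sigma,\tau}(\bar x)$ say that $\phi^\circ$ has tag $\tau$ at the arguments $\bar x$ with tags $\bar\sigma$. For compound $\phi$, this says that $(\phi^\circ,\tau)$ is least in its fibre above all components, or the dual. It is built from boundedly many $G$-formulas for the immediate subformulas, together with membership and order formulas, by boundedly many connectives and quantifiers. So each $G$-formula has depth $O(d)$. So does each $W_\gamma$.

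*Verifying the axioms.* We prove the following as sequents with free variables, one for each choice of tags. Assumptions on single variables, such as membership or cautiousness, are separate antecedent formulas.

1. The ortholattice laws hold in the cover.
2. Exactly one $G_{\phi,\bar\sigma,\tau}$ holds for given $\phi,\bar\sigma$. It respects equality and agrees with the evaluation of the term $\phi^\circ$. This is by induction on $\phi$.
3. (E1), (E3) and (E2) hold in the cover, by the inductions of Lemma 10.
4. For Lemma 12, the claim holds, by induction on $\gamma$.

Each inductive step is one of finitely many fixed first-order arguments, applied to earlier sequents. Its cut formulas combine boundedly many $G$- and $W$-formulas by boundedly many connectives and quantifiers. We reuse a sequent by substituting into its proof, so no universal closure becomes a cut formula.

*Replaying the derivation.* Its terms may be deep, so we do not form $G$-formulas for them. Instead we split into at most $3^k$ cases according to the tags of their subterms. A case is a list of antecedent formulas, one for each subterm, giving its tag from the tags of its immediate arguments.

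In each case, read an equation in the cover as equality in $A$ together with equality of tags. Items 1–3 give every axiom instance in the derivation, so propositional reasoning gives the hypothesis in the cover. The last step of the proof of Lemma 11 or 12 then gives $\Psi$. There are elementarily many sequents and the inductions have length at most $k$, so the total size is elementary.

*Extracting the certificate.* Eliminate cuts, obtaining a proof $P$ of size $\exp_{O(d)}(k)$. Call an atom *true* if it follows propositionally from the quantifier-free instances of $E$ in $P$. These instances are Horn clauses, so they all hold under this valuation.

Induction on $P$ shows that if all quantifier-free antecedent formulas of a sequent hold, then some succedent formula has a certificate made of true atoms and terms of $P$. For the right rule for $\forall$, its eigenvariable serves as the fresh variable. At the root we obtain the required certificate for $\Psi$. ∎

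*Proof of Theorem 2.* By (E2), $S$ is derivable, so Lemma 13 gives an outline. Along any branch, its induction passes through at most $(d+1)^2$ pairs of heights. By Lemma 14, each step costs $O(d)$ exponentials. The outline, with the derivations at its leaves, thus has size $\exp_{O(d^3)}(m)$.

Replace each witness term $t$ by a fixed padding of $t^\flat$, and read every closure as the resulting instance of its subformula of $S$. Every inference remains correct, and the root is still $S$. Leaves with opposite rigid literals are instances of Hyp.

Any other leaf becomes $(\theta',\beta)$, where $\theta'$ pads a formula $\theta$ of the form $t^\flat$ or $\neg t^\flat$. Unfolding the derivation of the leaf, and replacing formulas by their equivalent paddings, gives a proof of $(\theta,\beta)$. Lemma 9 completes the leaf without cuts. These last steps have elementary cost. ∎

**Corollary 1 (Existence property).** If $\bigvee\bar z.\,\Box O$ has a proof of size $m$ and depth at most $d$, then $O[\bar z:=\bar t]$ is provable for some $\bar t$ of size $\exp_{O(d^3)}(m)$. No elementary bound in $m$ is possible.

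*Proof.* Combine Theorem 2 with Lemma 6 for the upper bound, and use Theorem 1 for the lower bound. ∎

## 5 Further Related Work

Non-elementary lower bounds for first-order cut elimination are due to Statman [20] and Orevkov [15], and were sharpened by Buss [1]. Our clauses for $R$ and the formulas $J_k$ follow Orevkov's pattern. The new difficulties are the absence of distributivity and of first-order terms. An impredicative witness might also describe a large numeral succinctly, which Section 3.3 excludes by a locality argument familiar from modal logic.

Storing hypotheses in a variable resembles typed closure conversion [14]. Lemma 2 is in the spirit of Goldstern's representation of arbitrary functions by orthopolynomials [8], which uses extensions where we need covers.

Using impredicative formulas to absorb cuts is a known idea. Päppinghaus showed that cut elimination for higher-order logic reduces to the case of first-order end-sequents [16]; see also [21, Theorem 2.3]. Benzmüller, Brown and Kohlhase study cut simulation systematically [5]. Section 4.1 adapts the idea to sequents with two formulas, using the usual height argument for logics without contraction.

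The tags in Lemma 12 are reminiscent of Kleene's slash [11] and Schütte's three-valued valuations [19]. Standard semantic proofs of impredicative cut elimination use reducibility candidates [6, 21]. Here at most three tags per element suffice, which is what makes the argument first-order.

## 6 Conclusion

Cut can be eliminated from quantified orthologic, but the quadratic bound of the propositional calculus becomes a tower of exponentials. The same cost applies to finding witnesses for provable formulas $\bigvee\bar z.\,\Box O$. In both cases a tower of height polynomial in the proof depth is necessary and sufficient.

We do not know the exact height between $\Omega(d)$ and $O(d^3)$. Theorem 2 bounds the size of some cut-free proof, and we make no claim about the length of Gentzen-style reduction sequences.
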